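# POPULATION-OPTIMAL $\ell_p$ DENOISING DIFFUSION HAS A VANISHING BREAKDOWN POINT FOR $1<p<2$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sub-quadratic denoising losses are meant to protect diffusion models from contaminated data. We show that, for population-optimal denoisers and continuous-time samplers in high dimension, they can do the opposite. Fix $1<p<2$, **any** clean distribution on a cube in $\mathbb R^n$, and any target in that cube. With Gaussian noise and any $a<(p-1)/4$, there is a contamination of mass $n^{-a}$ that makes the $\ell_p$-trained sampler return one fixed point with probability tending to one. This point lies outside the cube but equals the target on all but an arbitrarily small fixed fraction of the coordinates. The contamination is supported on a cube larger by a constant factor. Under squared loss, the same probability is at most $n^{-a}$. The exponent $(p-1)/4$ is optimal for the reverse SDE. Polynomially small contamination also suffices for the ODE sampler with heavy-tailed $\ell_p$-power noise, and for the coordinatewise pseudo-Huber loss on the data. In contrast, for the Gaussian SDE and a clean point mass, the adjacent-state objective amplifies contamination by at most a dimension-free factor.

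## 1 INTRODUCTION

Robust regression losses are increasingly used to train generative models on unfiltered data. Examples include Huber-type losses (Khrapov et al., 2024; Moradi & Paynabar, 2025), divergence-induced weights (Li & Dong, 2026), and unsquared distances (Heilmann & Ochs, 2026). Anonymous (2027) derive $\ell_p^p$ objectives from heavy-tailed diffusion paths. They find that clean-data denoising with $p\in(1,2)$ suppresses corruption, whereas adjacent-state prediction better preserves rare modes.

These methods share a premise: a denoiser that is less sensitive to outliers should yield a generator that is less sensitive to outliers. The available theory does not settle this. Anonymous (2027) analyze one posterior at a time and leave the law of the resulting sampler undetermined. Heilmann & Ochs (2026) prove an improvement in the generated law when the contamination is a single point. Li & Dong (2026) list the breakdown point of their procedure as an open direction.

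We determine what worst-case contamination does to samplers trained with coordinatewise denoising losses, and find that the premise fails. Squared loss reproduces contamination at its training frequency. A non-quadratic loss responds to features of the contamination that the noisy observation cannot yet detect. Over many coordinates, this response moves the trajectory into a region where the contamination dominates the posterior. Appendix A discusses related work.

**Contributions.** All results concern population-optimal denoisers and continuous-time samplers.

- **Takeover of every bounded clean distribution.** For $\ell_p$ denoising with $1<p<2$, a polynomially small contamination of bounded amplitude captures almost all samples and steers them to a chosen target, up to a small fraction of coordinates. This holds for the Gaussian ODE and SDE, and for the heavy-tailed ODE.
- **Characterization of squared loss.** Among coordinatewise losses with a locally Hölder and locally strongly increasing derivative, only quadratic losses have a breakdown point bounded below independently of the dimension.
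- **Sharp exponent and comparison of objectives.** For the Gaussian SDE, the largest breakdown point of $\ell_p$ denoising over clean distributions is $n^{-(p-1)/4+o(1)}$. A point mass attains this rate. At a point mass, the adjacent-state objective has a dimension-free breakdown point.

## 2 THEORETICAL BACKGROUND

This section fixes the losses, the samplers, and the notion of breakdown. We write $|\cdot|$ for the Euclidean norm. Positive constants $c,C$ may change from line to line and never depend on $n$.

### 2.1 Coordinatewise Losses and Their Centers

**Definition 2.1 (Regular loss).** *An even $C^1$ function $\rho$ with derivative $\psi$ is regular of order $\alpha\in(0,1]$ if, on every bounded interval,*
$$c(u-u')\le\psi(u)-\psi(u')\le C(u-u')^\alpha\qquad(u>u').$$
*It is sub-quadratic if $\psi(u)/u\to0$ as $u\to\infty$.*

The loss $|u|^p/p$ with $1<p<2$ is sub-quadratic and regular of order $p-1$. The pseudo-Huber and log-cosh losses are sub-quadratic and regular of order $1$.

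For a law $\Pi$ on $[-M,M]^n$, the *center* $\mathsf m(\Pi)$ minimizes $\int\sum_i\rho(z_i-m_i)\,\Pi(dz)$. Its $i$-th coordinate is the unique zero of $m\mapsto\int\psi(z_i-m)\,d\Pi$. Hence $\mathsf m(\Pi)\in[-M,M]^n$ and
$$|\mathsf m_i(\Pi)-m|\le C\Big|\int\psi(z_i-m)\,d\Pi\Big|,\qquad |m|\le M.\tag{1}$$

### 2.2 Noise Families and Samplers

Let $X\sim P$ have compact support. Index noise levels by the signal-to-noise amplitude $t\in[0,\infty)$, so that the observation is $Y_t=tX+E$. The noise density $f$ is either standard Gaussian or the $\ell_q$-power density
$$f(y)\propto(1+\|y\|_q^q/\nu)^{-(\nu+n)/q},\qquad 1<q\le2,\quad\nu>1.$$
The model of Anonymous (2027) has $q=p$, and $q=2$ gives Student-$t$ noise (Pandey et al., 2025). The population-optimal denoiser is
$$D(t,y)=\mathsf m(\Pi_{t,y}),\qquad \Pi_{t,y}(dz)\propto f(y-tz)\,P(dz).$$

The **ODE sampler** solves $\dot y_t=D(t,y_t)$ with $y_0=E$. It is the deterministic sampler of Anonymous (2027, Appendix E.3), with the state divided by the noise scale.

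For Gaussian noise, the **SDE sampler** solves $d\theta_s=D(\sqrt s,\theta_s/\sqrt s)\,ds+dW_s$ with $\theta_0=0$, and sets $y_t=\theta_{t^2}/t$. It is the usual reverse diffusion after a time change (Montanari, 2023).

By (1), both drifts are bounded and locally Lipschitz in the state. Both samplers satisfy
$$y_t=E_t+t\bar D_t,\qquad \bar D_t=\int_0^tD(t',y_{t'})\,\omega_t(dt'),\qquad\omega_t(dt')=k\,t'^{\,k-1}t^{-k}dt'.\tag{2}$$
Here $(k,E_t)=(1,E)$ for the ODE and $(k,E_t)=(2,W_{t^2}/t)$ for the SDE. The output at time $t$ is $\hat X_t=y_t/t$.

### 2.3 The Generative Breakdown Point

We adapt the breakdown point of Hampel (1971) to samplers, using the contamination model of Huber (1964).

**Definition 2.2 (Breakdown point).** *For a clean law $\mu$, let $\varepsilon^\star(\mu)$ be the infimum of all $\varepsilon$ with the following property. There are a compactly supported law $Q$ and a point $z^\star\notin\operatorname{supp}\mu$ such that the sampler trained on $P=(1-\varepsilon)\mu+\varepsilon Q$ satisfies $\mathbb P(\hat X_t\to z^\star)\ge1/2$.*

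Under squared loss, $y_t$ has the law of $tX+E$ (Lipman et al., 2023; Montanari, 2023). Thus $\hat X_t$ converges in law to $P$, and
$$\mathbb P(\hat X_t\to z^\star)\le P(\{z^\star\})\le\varepsilon.\tag{3}$$

## 3 BREAKDOWN OF ROBUST DIFFUSION SAMPLERS

We first state the takeover theorem, then construct the contamination, and finally show that the rate is sharp. Appendices B and C contain the proofs.

### 3.1 Takeover by Vanishing Contamination

**Theorem 3.1 (Universal takeover).** *Let $\rho$ be regular of order $\alpha$ and not quadratic. There are constants $r,M>0$ with the following property; if $\rho$ is sub-quadratic, any $r>0$ is allowed, with $M$ depending on $r$. Fix $\eta\in(0,1]$ and put $\varepsilon=n^{-a}$, where*
$$0<a<\frac\alpha4\quad\text{(Gaussian noise, ODE or SDE)},\qquad 0<a<\frac{\alpha(q-1)}{2(q+1)}\quad\text{($\ell_q$-power noise, ODE)}.$$
*Let $\mu$ be any law on $[-r,r]^n$, let $z^\circ\in[-r,r]^n$, and let $I$ be any set of at least $\eta n$ coordinates. Then there are a law $Q$ on $[-M,M]^n$ and a point $z^\star$, with*
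$$z_i^\star=z_i^\circ\quad(i\notin I),\qquad |z^\star_i|=2r\quad(i\in I),$$
*such that the sampler trained on $(1-\varepsilon)\mu+\varepsilon Q$ satisfies*
$$\mathbb P(\hat X_t\to z^\star\text{ as }t\to\infty)=1-o(1).$$
*The $o(1)$ term, as $n\to\infty$, is uniform in $(\mu,z^\circ,I)$.*

Apart from boundedness, nothing is assumed about $\mu$. It may be an empirical measure, lie on a manifold, or have full support in the cube. Combining the theorem with (3) gives the following characterization.

**Corollary 3.2 (Characterization of squared loss).** *Let $\rho$ be regular, and take any noise and sampler in Theorem 3.1. If $\rho$ is quadratic, then $\varepsilon^\star(\mu)\ge1/2$ for every compactly supported $\mu$. Otherwise, for some $r>0$, the supremum of $\varepsilon^\star(\mu)$ over laws on $[-r,r]^n$ tends to zero polynomially in $n$.*

### 3.2 The Contaminating Distribution

**A skewed perturbation.** Since $\rho$ is not quadratic, there are $u,u'>0$ with $\psi(u)/u>\psi(u')/u'$. Let $\xi\in\{u,-u'\}$ have mean zero. Then
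$$\mathbb E\psi(\xi)=\frac{uu'}{u+u'}\Big(\frac{\psi(u)}u-\frac{\psi(u')}{u'}\Big)>0.$$
For small $r$, we therefore have $|\xi|\ge5r$ and $\mathbb E\psi(\xi-3r)>0$. If $\rho$ is sub-quadratic, these two properties hold for any $r$ with $u=5r$ and $u'$ large, because $\mathbb E\psi(\xi-3r)\to\psi(2r)$ as $u'\to\infty$. Rescaling the data, the loss, and time, we assume $r=1$ from now on. Put $M=2+\max(u,u')$.

Choose $v_i\in\{\pm1\}$ for $i\in I$, and set $v_i=0$ otherwise. Let $z_i^\star=2v_i$ on $I$ and $z^\star_i=z_i^\circ$ elsewhere. For $|d|\le3$ we have $\mathbb E\psi(d+\xi)>0>\mathbb E\psi(d-\xi)$.

Hence, given $X=x\in[-1,1]^n$, we can draw independent variables $\zeta_i$, each from a mixture of the laws of $\xi$ and $-\xi$, such that
$$\mathbb E\zeta_i=0,\qquad\mathbb E\zeta_i^2=\varsigma:=\mathbb E\xi^2,\qquad\mathbb E\psi(x_i+\zeta_i-z_i^\star)=0.\tag{4}$$
The vector $x+\zeta$ has mean $x$ but center $z^\star$.

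**Bait, carrier, and payload.** With $X\sim\mu$ and $\kappa=\varepsilon^{1/\alpha}/\log n$, define
$$Q=\tfrac13\Big[\underbrace{\operatorname{Law}(X+\zeta)}_{\text{bait}}+\underbrace{\operatorname{Law}(X+\zeta+\kappa v)}_{\text{carrier}}+\underbrace{\delta_{z^\star}}_{\text{payload}}\Big].\tag{5}$$
The proof shows that uniformly random signs $v$ work with high probability.

In outline, Gaussian observations cannot separate the bait from the clean data until $t\approx n^{-1/4}$. The bait therefore keeps posterior mass of order at least $\varepsilon$, and the denoiser moves by at least $3\kappa$ along $v$ in every coordinate of $I$. This displacement gives the carrier a log-likelihood advantage of order $nt^2\kappa^2$, which is large in time if $\kappa\gg n^{-1/4}$. The denoiser then points almost exactly at $z^\star$, and the payload absorbs the trajectory.

### 3.3 Sharpness and the Adjacent-State Objective

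The adjacent-state objective of Anonymous (2027) regresses on a noisy target. Its Gaussian, continuous-time form gives the denoiser
$$D^{\rm adj}(t,y)=\mathsf m\big(\operatorname{Law}(X+E'/t\mid Y_t=y)\big),$$
where $E'$ is an independent standard Gaussian vector and the center uses the $\ell_p^p$ loss.

**Theorem 3.3 (Stability of a point mass).** *Use Gaussian noise and the SDE sampler. Let $P=(1-\varepsilon)\delta_{x_0}+\varepsilon Q$, with $\varepsilon\le1/2$ and $Q$ any compactly supported law. Then $\mathbb P(\hat X_t\not\to x_0)$ is at most*

1. *$C\varepsilon\,n^{(p-1)/4}$ for $\ell_p$ denoising with $1<p<2$;*
2. *$C\varepsilon\,n^{1/4}$ for denoising with a regular loss whose derivative is concave on $[0,\infty)$;*
3. *$C\varepsilon$ for the adjacent-state denoiser with $1\le p\le2$.*

*The constant $C$ depends only on the loss.*

Parts 1 and 2 match Theorem 3.1.

**Corollary 3.4 (Sharp breakdown exponent).** *For the Gaussian SDE with $\ell_p$ denoising, $1<p<2$,*
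$$\sup_\mu\varepsilon^\star(\mu)=n^{-(p-1)/4+o(1)},$$
*where the supremum is over laws on $[-1,1]^n$. For the pseudo-Huber and log-cosh losses, the supremum is $n^{-1/4+o(1)}$.*

Part 3 reverses the ordering suggested by a single posterior. The adjacent predictor responds more strongly to a rare component (Anonymous, 2027, Proposition 3.7). Yet at a point mass, it is the adjacent sampler that withstands worst-case contamination.

**Remark 3.5 (The endpoint $p=1$).** *In the setting of Theorem 3.3, the posterior median equals $x_0$ while $x_0$ has posterior mass above $1/2$. Step 1 of Appendix C.2 then bounds the failure probability by $\varepsilon/(1-\varepsilon)$. Thus the conclusion of Theorem 3.1 holds for every $p\in(1,2)$ but fails at both endpoints.*

## 4 CONCLUSION

Robustness of a denoiser does not imply robustness of its sampler. At the population level, $\ell_p$ denoising with $1<p<2$ allows a polynomially small contamination to take over any bounded clean distribution, and heavy-tailed noise does not prevent this. We identified the exact exponent for the Gaussian SDE and showed that adjacent-state training removes the dependence on dimension at a point mass. Appendix D discusses the scope of these results.

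## A RELATED WORK

**Robust generative objectives.** The closest theoretical work is Heilmann & Ochs (2026). For the unsquared Euclidean loss, they prove that the generated law improves on the contaminated law in Wasserstein distance. Their contamination is one point, and either the clean law is a point mass or the contaminating point is sufficiently distant. Our results concern coordinatewise losses and worst-case contamination, and are compatible with theirs.

**Poisoning attacks.** Backdoor and prompt-specific attacks redirect a diffusion model when a trigger or prompt is supplied (Chou et al., 2023; Shan et al., 2024). Theorem 3.1 uses neither, and the attacker does not control the sampling noise.

**Ideas used in the proofs.** Coordinatewise robust estimators are known to incur errors that grow like $\varepsilon\sqrt n$ (Lai et al., 2016), and Baruch et al. (2019) exploit small coordinatewise shifts in distributed learning. Hiding contamination by matching moments is standard (Diakonikolas et al., 2017). Biroli et al. (2024) describe how diffusion trajectories select a class at high noise. The additional step here is the feedback that turns an undetected bias into posterior dominance. Lemma B.1 combines Maurey's empirical method (Pisier, 1981) with information-theoretic chaining in the spirit of Asadi et al. (2018).

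## B PROOFS FOR SECTION 3.1

Throughout, $n$ is large, $P=(1-\varepsilon)\mu+\varepsilon Q$ with $Q$ as in (5), and the signs $(v_i)_{i\in I}$ are uniform and independent of the noise. All estimates are uniform in $(\mu,z^\circ,I)$. The notation $\tilde O$ hides fixed powers of $\log n$.

### B.1 Centers of Low-Information Reweightings

The trajectory depends on $v$ and on the noise, so we need a bound that holds for all possible posteriors at once.

**Lemma B.1.** *Let $P'$ be a law on a fixed cube, let $H\ge1$, and let $V$ satisfy $\mathbb Ee^{\langle V,u\rangle}\le e^{\sigma^2|u|^2/2}$ for all $u$. With probability at least $1-Cne^{-H}$, every $\Pi$ with $\mathrm{KL}(\Pi\|P')\le H$ satisfies*
$$|\langle V,\mathsf m(\Pi)\rangle|\le C\sigma\sqrt{nH}\log n.$$
*This applies to any regular loss, and in particular to the mean of $\Pi$.*

*Proof.* Given points $z^1,z^2,\dots$, let $m^j$ be the center of the empirical law of the first $2^j$ points. Put $\Delta^0=m^0$ and $\Delta^j=m^j-m^{j-1}$. If the points are i.i.d. from $\Pi$, then (1) gives $\mathbb E_\Pi|m^j-\mathsf m(\Pi)|^2\le Cn2^{-j}$. Hence $\mathbb E_\Pi|\Delta^j|^2\le Cn2^{-j}$.

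Let $L=\lceil\log_2n\rceil$ and $\lambda_j=2^j\sqrt{H/n}/\sigma$. Define
$$F_j^\pm=\pm\lambda_j\langle V,\Delta^j\rangle-\lambda_j^2\sigma^2|\Delta^j|^2/2.$$
The integral $\int e^{F_j^\pm}dP'^{\otimes2^j}$ has expectation at most one over $V$. With the stated probability, these integrals are at most $e^H$ for all $j\le L$, and $\|V\|_\infty\le\sigma\sqrt{2H}$.

On this event, the Donsker–Varadhan inequality gives $\mathbb E_\Pi F_j^\pm\le2^jH+H$ for every admissible $\Pi$. Therefore
$$|\mathbb E_\Pi\langle V,\Delta^j\rangle|\le C2^jH/\lambda_j=C\sigma\sqrt{nH}.$$
Sum over $j\le L$. The remainder is at most $|V|\,\mathbb E_\Pi|m^L-\mathsf m(\Pi)|\le C\sigma\sqrt{nH}$. ∎

### B.2 Noise Estimates at Early Times

**Parameters.** For Gaussian noise, put $q=2$ and $\gamma_0=1/4$. For $\ell_q$-power noise, put $\gamma_0=1/(q+1)$. The assumption on $a$ allows us to choose $\gamma\in(\gamma_0,\,1/2-a/\alpha)$. Set
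$$t_0=n^{-\gamma},\qquad t_1=t_0\log n,\qquad H=nt_1^2\log n.$$
Then
$$nt_1^{1/\gamma_0}\le n^{-c},\qquad nt_0^2\kappa^2\ge n^c,\qquad t_1^{q-1}\le n^{-c}\kappa.\tag{6}$$

Let $\phi(x)=|x|^q/q$ and $V_i=\phi'(E_i)$. By homogeneity,
$$|\phi'(x+h)-\phi'(x)|\le C|h||x|^{q-2}.\tag{7}$$
In both families, $\nabla\log f(y)=-\beta(y)\phi'(y)$, with $\phi'$ applied coordinatewise. For Gaussian noise, $\beta\equiv1$, and we put $\beta_0=J_i=1$.

For $\ell_q$-power noise, $\beta(y)=(\nu+n)/(\nu+\|y\|_q^q)$. We use the representation $E=RG$, where the $G_i$ are i.i.d. with density proportional to $e^{-\phi}$, and $R^{-q}$ is an independent Gamma variable with shape and rate $\nu/q$ (Arellano-Valle & Richter, 2012; Anonymous, 2027, Proposition 2.4). In particular, $\mathbb P(R\ge x)\le Cx^{-\nu}$.

In this subsection and in Steps 1–3 of Appendix B.4, we condition on $R$ and allow constants to depend on it. Put
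$$\beta_0=R^{-q},\qquad\tau=t_1\log n,\qquad J_i=\phi''(E_i)\mathbf 1\{|E_i|>\tau\}\le\tau^{q-2}.$$

**Good noise vectors.** Write $V'=(v_iJ_i)_i$, $\mathcal J=\sum_{i\in I}J_i$, and $\chi_i(x)=\mathbb E[\zeta_i^3\mid X=x]$. Call $E$ *good* if the following conditions hold, with suitable fixed constants and logarithmic powers.

**(G1)** We have $\|E\|_\infty\le\log n$, $\sum_i(V_i^2+|E_i|^{q-2})\le Cn$, and $\mathcal J\ge cn$. Both $|\langle v,V\rangle|$ and $\big|\|E\|_q^q-n/\beta_0\big|$ are at most $\sqrt n\log n$.

**(G2)** For both signs, $\int\exp(\pm2t_1\beta_0\langle V,z\rangle)\,P(dz)\le e^{H/4}$.

**(G3)** Whenever $\mathrm{KL}(w\|\mu)\le H$, both $\langle V',\mathsf m(w)\rangle$ and $\int\langle V',x\rangle\,dw$ are $\tilde O(nt_1^{q-1})$.

**(G4), Gaussian noise.** Whenever $\mathrm{KL}(w\|\mu)\le H$ and $\mathrm{KL}(\Pi\|P)\le H$, each of the following is $\tilde O(nt_1)$:
$$\langle E,\mathsf m(\Pi)\rangle,\qquad\int\langle E,x\rangle\,dw,\qquad\int\sum_i\chi_i(x)(E_i^3-3E_i)\,dw.$$

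**(G4), $\ell_q$-power noise.** Both $\sum_i(\beta_0V_i^2-J_i)$ and $\sum_ie_i$ are $\tilde O(nt_1^{q-1})$, where
$$e_i=|E_i|^{q-2}\mathbf 1\{|E_i|\le\tau\}+t_1|E_i|^{q-3}\mathbf 1\{|E_i|>\tau\}.$$

**Lemma B.2.** *Jointly over $(v,E)$, the noise is good with probability at least $1-n^{-2}$ in the Gaussian case. In the $\ell_q$-power case, it is good with probability $1-o(1)$ given $R$.*

*Proof.* Condition (G1) follows from standard tail bounds and the law of large numbers, using $\mathbb E|G_i|^q=1$ and $\mathbb E|G_i|^{q-2}<\infty$. The $V_i$ are independent, symmetric, and sub-Gaussian. The integral in (G2) therefore has mean at most $e^{Cnt_1^2}$, and Markov's inequality applies.

For (G3), condition on $E$ and apply Lemma B.1 to $V'$ with $\sigma=\tau^{q-2}$. Here it matters that $\mu$ does not depend on $v$.

For the Gaussian (G4), condition on $v$ and apply Lemma B.1 three times. The last application uses the image of $\mu$ under $\chi$, data processing for KL, and the vector $((E_i^3-3E_i)\mathbf 1\{|E_i|\le\log n\})_i$.

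For the heavy-tailed (G4), direct integration gives $\mathbb Ee_i=\tilde O(t_1^{q-1})$. Integration by parts gives $\mathbb E\phi'(G_i)^2=\mathbb E\phi''(G_i)$. Thus $\beta_0V_i^2-J_i$ has mean $O(\tau^{q-1})$ and variance $O(\tau^{q-2})$. Apply the inequalities of Markov and Chebyshev, noting that $nt_1^q\ge1$. ∎

**Lemma B.3.** *Let $E$ be good, $t\le t_1$, $\|b\|_\infty\le3M$, and $y=E+tb$.*

1. *We have $\|\nabla\log f(y)\|_\infty\le C\log n$ and $\beta(y)=\beta_0+O(t_1)$.*
2. *If $\|b\|_\infty\le M$, the posteriors at $(t,y)$ under $P$ and under $\mu$ have KL divergence at most $H$ from their respective priors.*
3. *Uniformly over $\|u\|_\infty\le M$,*
$$\log\frac{f(y-tu)}{f(y)}\ge\beta(y)\sum_i\Big[tu_i(V_i+tJ_ib_i)-\frac{t^2}2J_iu_i^2\Big]-o(1).\tag{8}$$

*Proof.* By (G1), $\|y\|_q^q=n/\beta_0+O(nt_1)$, which gives part 1.

Combining this with (7) gives $\|\nabla\log f(y)+\beta_0V\|_1=O(nt_1)$. For $\|b\|_\infty\le M$, it follows that
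$$\log f(y-tz)-\log f(y)=g(z)+O(nt_1^2),\qquad g(z)=t\beta_0\langle V,z\rangle.$$
Bound KL by the Rényi divergence of order two and use Jensen's inequality. For either prior, the divergence is at most
$$O(nt_1^2)+\log\textstyle\int e^{2g}+\log\int e^{-2g}.$$
Part 2 follows from (G2), $t\le t_1$, and $\mu\le2P$.

For Gaussian noise, (8) is an identity with no error term. For $\ell_q$-power noise, write $\Phi(y)=\sum_i\phi(y_i)$. Since $\log f$ is a convex function of $\Phi$,
$$\log f(y-tu)-\log f(y)\ge-\beta(y)\,[\Phi(y-tu)-\Phi(y)].$$
Use Taylor's theorem when $|E_i|>\tau$ and (7) otherwise. For $\|b'\|_\infty\le4M$, this gives
$$\Phi(E+tb')=\Phi(E)+t\langle V,b'\rangle+\frac{t^2}2\sum_iJ_ib_i'^2+O\Big(t^2\sum_ie_i\Big).$$
The error is $\tilde O(nt_1^{q+1})=o(1)$ by (G4) and (6). Taking $b'=b-u$ and $b'=b$ proves (8). ∎

### B.3 Noise Estimates at Late Times

Here we do not condition on $R$. Let $\Gamma$ be the image of $P-(\varepsilon/3)\delta_{z^\star}$ under $z\mapsto d=z-z^\star$. Every $d\in\operatorname{supp}\Gamma$ satisfies $\|d\|_\infty\le2M$, and $|d_i|\ge1$ for all $i\in I$. For the bait and carrier, the latter follows from $|\xi|\ge5$.

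Call $d$ *typical* if $\langle d,v\rangle\le-|I|/2$. Clean points satisfy $\langle d,v\rangle\le-|I|$. By (4) and Hoeffding's inequality, atypical points have $\Gamma$-mass at most $e^{-cn}$.

Put $\bar h=t_0\sqrt{\log n}$. Let $\ell(t)=t$ for Gaussian noise and $\ell(t)=\min(t,1)$ for $\ell_q$-power noise.

**Lemma B.4.** *For every $\eta'>0$ and every $v$, there are sets $\mathcal A_t\subset\mathbb R^n$, $t\ge t_1$, with the following properties. Constants may depend on $\eta'$.*

1. *With probability at least $1-\eta'$, we have $E_t\in\mathcal A_t$ for all $t\ge t_1$.*
2. *For $e\in\mathcal A_t$, $\|h\|_\infty\le\bar h$, and $d\in\operatorname{supp}\Gamma$,*
$$\frac{f(e+h-td)}{f(e+h)}\le e^{Cn\bar h\ell(t)}\,\frac{f(e-td)}{f(e)}.$$
3. *We have $\int\mathbb P(E+td\in\mathcal A_t)\,d\Gamma\le Ce^{-cn\ell(t)^2}$. For $\ell_q$-power noise, this integral is also at most $Ct^{-\nu}$.*

*Proof.* **Gaussian noise.** Take
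$$\mathcal A_t=\big\{e:\ |\langle e,v\rangle|\le t|I|/4,\ \ |e|\le2\sqrt n+t\sqrt{|I|}/2\big\}.$$
For the ODE, part 1 follows from $nt_1^2\to\infty$. For the SDE, the first constraint follows from the law of large numbers for the Brownian motion $\langle W,v\rangle$.

For the second constraint, consider $t^2\in[s,2s]$. By Lévy's maximal inequality, a violation in this range has probability at most
$$2\,\mathbb P\big(|E|>\sqrt{2n}+\sqrt{s|I|/8}\big)\le2e^{-cn(1+s)}.$$
Sum over $s=2^jt_1^2$, $j\ge0$.

Part 2 holds because the two ratios differ by the factor $e^{t\langle h,d\rangle}$.

For typical $d$, the event in part 3 forces $\langle E,v\rangle\ge t|I|/4$, which has probability at most $e^{-t^2|I|/32}$. For every $d$, it forces $|E|\ge t\sqrt{|I|}/2-2\sqrt n$, which has probability at most $e^{-cnt^2}$ once $t\ge C$. For $t\le C$, use the bound on the atypical mass.

**$\ell_q$-power noise.** For a constant $K$, let $\mathcal A_t=\mathcal A$ consist of all $e$ satisfying
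$$\sum_i(|e_i|^q+|e_i|^{q-2})\le Kn,\qquad|\langle e,v\rangle|\le t_1|I|/4,\qquad\inf\|e+h-t'd\|_q^q\ge n/K.$$
The infimum is over $t'\ge0$, $\|h\|_\infty\le1$, and $d\in\operatorname{supp}\Gamma$.

Fix $R$ and take $K$ large. The first two constraints hold with probability $1-o(1)$. For the third, put $T=(2R+2)\eta^{-1/q}$.

- If $t'\ge T$, the triangle inequality and $\|E\|_q\le2Rn^{1/q}$ give $\|E+h-t'd\|_q\ge n^{1/q}$.
- If $t'\le T$, each coordinate with $|E_i|\ge2MT+2$ contributes at least one to the sum. With high probability, these coordinates form a positive fraction.

One $K$ works for all $R$ in a compact subset of $(0,\infty)$, which proves part 1.

For part 2, let $g=\nabla\log f$. The logarithm of the quotient of the two ratios is
$$\int_0^1\big\langle h,\ g(e+\lambda h-td)-g(e+\lambda h)\big\rangle\,d\lambda.$$
At both arguments $y$ we have $\|y\|_q^q\ge n/K$. Hence $\beta(y)\le C$ and, by Hölder's inequality, $\|g(y)\|_1\le Cn$. This proves part 2 for $t\ge1$.

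For $t\le1$, we have $\|y-e\|_\infty\le Ct$. The first constraint and (7) then give $|\beta(y)-\beta(e)|\le Ct$ and $\|\phi'(y)-\phi'(e)\|_1\le Cnt$. Hence $\|g(y)-g(e)\|_1\le Cnt$, as required.

For part 3, the event $E+td\in\mathcal A$ forces $\|E\|_q\le C(1+t)n^{1/q}$. Outside the event $\{\|G\|_q^q<n/2\}$, of probability at most $e^{-cn}$, this gives $R\le C(1+t)$. For typical $d$ we also need $\langle E,v\rangle\ge t|I|/4$, and hence $\langle G,v\rangle\ge cn\ell(t)$. Bernstein's inequality and the bound on the atypical mass give the first estimate.

For $t\ge C$ and any $d$, the event forces $R\|G\|_q\ge ctn^{1/q}$. This has probability at most $Ct^{-\nu}\,\mathbb E(\|G\|_q^q/n)^{\nu/q}\le Ct^{-\nu}$. For $t\le C$, the second estimate is trivial. ∎

### B.4 Proof of Theorem 3.1

Call $t\le t_1$ *good* if $E_t$ is good, and let $\mathcal B$ be the set of other times in $(0,t_1]$. For the ODE, $\mathcal B$ is empty with probability $1-o(1)$. For the SDE, Lemma B.2, Fubini's theorem, and Markov's inequality show that $\mathcal B$ has measure at most $t_1/n$ with probability $1-o(1)$. We work on this event, so that
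$$\omega_t(\mathcal B)\le2t_1/(nt).\tag{9}$$

Let $\Pi_t$ and $w_t$ be the posteriors at $(t,y_t)$ under $P$ and $\mu$. At good times, Lemma B.3 gives $\mathrm{KL}(\Pi_t\|P)\le H$ and $\mathrm{KL}(w_t\|\mu)\le H$. Let $\pi_0,\pi_1,\pi_2$ be the posterior weights of the clean, bait, and carrier components.

**Step 1. The bait is not detected.** Fix a good $t$ and write $E=E_t$. For $j\in\{0,1\}$, put
$$b=\bar D_t-x-j\kappa v,\qquad y^j(x)=E+tb,\qquad\Lambda_j(x)=\frac{\mathbb E_\zeta f(y^j(x)-t\zeta)}{f(y^j(x))}.$$
We claim that
$$\int\log\Lambda_j\,dw_t\ge-o(1).\tag{10}$$

For Gaussian noise, $\Lambda_j=\prod_i\mathbb E\exp(t\zeta_iy_i^j-t^2\zeta_i^2/2)$. Expanding each factor and using (4) gives
$$\log\Lambda_j=\frac{\varsigma t^2}2(|E|^2-n)+\varsigma t^3\langle E,b\rangle+\frac{t^3}6\sum_i\chi_i(x)(E_i^3-3E_i)+\tilde O(nt^4).$$
The vector $\bar D_t$ is an average of the centers $\mathsf m(\Pi_{t'})$. Apply (G4) to the good times $t'$ and (9) to the others. This gives $t^3\langle E,\bar D_t\rangle=\tilde O(nt_1^4)$.

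After integration against $w_t$, (G1) and (G4) bound the remaining terms by $\tilde O(\sqrt n\,t_1^2+nt_1^4)$. This is $o(1)$ by (6).

For $\ell_q$-power noise, (8) gives $\log\Lambda_j\ge\sum_i\log\mathbb Ee^{Z_i}-o(1)$, where $\beta=\beta(y^j(x))$ and
$$Z_i=\beta\big(t\zeta_iV_i+t^2J_i\zeta_ib_i-t^2J_i\zeta_i^2/2\big).$$
Since $tJ_i\le1$, we have $Z_i=\tilde O(t)$. Moreover,
$$\mathbb EZ_i=-\beta\varsigma t^2J_i/2,\qquad\operatorname{Var}Z_i=\beta^2\varsigma t^2V_i^2+\tilde O(t^3J_i).$$
Using $\beta=\beta_0+O(t_1)$ and (G1), we obtain
$$\sum_i\log\mathbb Ee^{Z_i}=\frac{\beta_0\varsigma t^2}2\sum_i(\beta_0V_i^2-J_i)+\tilde O(nt_1^3).$$
This is $o(1)$ by (G4) and (6), proving (10).

Jensen's inequality now gives $\pi_1/\pi_0\ge(\varepsilon/3)\int\Lambda_0\,dw_t\ge\varepsilon/4$. Hence $1-\pi_0\ge\varepsilon/5$ at every good time.

**Step 2. The contamination displaces the denoiser.** At a good time, write $\Pi_t=\pi_0w_t+(1-\pi_0)\Pi_t'$. Within the bait or the carrier, condition on $X$ and on $(\zeta_l)_{l\ne i}$. By Lemma B.3(1), the posterior law of $\zeta_i$ has density $1+O(t\log n)$ with respect to its prior law. The last identity in (4) and the Hölder continuity of $\psi$ therefore give
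$$\Big|\int\psi(z_i-z_i^\star)\,d\Pi'_t\Big|\le C(t_1\log n+\kappa^\alpha)\le n^{-c}\qquad\text{for all }i.\tag{11}$$

Suppose $v_i=1$, and put $m=\mathsf m_i(w_t)+3\kappa\le3/2$. Since $z_i^\star=2$, (11) and strong monotonicity give $\int\psi(z_i-m)\,d\Pi_t'\ge c$. Also $\int\psi(z_i-m)\,dw_t\ge-C\kappa^\alpha$. Thus
$$\int\psi(z_i-m)\,d\Pi_t\ge c\varepsilon-C\varepsilon/\log^\alpha n>0.$$
The case $v_i=-1$ is symmetric. At every good time, we conclude that
$$v_i\big(D_i(t,y_t)-\mathsf m_i(w_t)\big)\ge3\kappa\qquad(i\in I).\tag{12}$$

**Step 3. The carrier overtakes the clean component.** Let $t\in[t_0,t_1]$ be good. The vector $V'$ does not depend on time for either sampler. Multiply (12) by $J_i$, sum over $i$, and average over earlier times.

By (G3) and (6), the clean centers and the clean posterior mean contribute $o(n\kappa)$. By (9), so do the times in $\mathcal B$. Hence
$$\int\langle V',\bar D_t-x\rangle\,w_t(dx)\ge2\kappa\mathcal J.$$

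Apply (8) with $u=\kappa v$ at $y^0(x)$. In the heavy-tailed case, replacing $\beta(y^0(x))$ by $\beta_0$ costs $\tilde O(nt_1^3)=o(1)$. We obtain
$$\int\log\frac{f(y^1)}{f(y^0)}\,dw_t\ge\beta_0\Big(\frac32t^2\kappa^2\mathcal J-t\kappa\sqrt n\log n\Big)-o(1)\ge cnt^2\kappa^2.$$
Together with (10) and Jensen's inequality, this gives
$$\frac{\pi_2}{\pi_0}\ge\frac\varepsilon3\int\frac{f(y^1)}{f(y^0)}\Lambda_1\,dw_t\ge e^{n^c}.$$

By (1) and (11), $\|D(t,y_t)-z^\star\|_\infty\le n^{-c}$ at all good $t\in[t_0,t_1]$. The remaining times have $\omega_{t_1}$-measure $O(1/\log n)$. Writing $h_t=t(\bar D_t-z^\star)$, we have shown that
$$\|h_{t_1}\|_\infty\le Ct_0=o(\bar h).\tag{13}$$
In the heavy-tailed case, $\|h_{t_1}\|_\infty\le\bar h/2$ thus holds with conditional probability $1-o(1)$ for each $R$. By dominated convergence, it also holds with unconditional probability $1-o(1)$.

**Step 4. The payload absorbs the trajectory.** The posterior odds against the payload are
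$$U_t=\frac3\varepsilon\int\frac{f(E_t+h_t-td)}{f(E_t+h_t)}\,d\Gamma.$$
By (1), $\|D(t,y_t)-z^\star\|_\infty\le CU_t$. By (2), for $t\ge t_1$,
$$\|h_t\|_\infty\le\|h_{t_1}\|_\infty+C\int_{t_1}^tU_{t'}\,dt'.\tag{14}$$

Fix $\eta'>0$, take the sets of Lemma B.4, and define
$$\bar U_t=\frac3\varepsilon\,e^{Cn\bar h\ell(t)}\,\mathbf 1\{E_t\in\mathcal A_t\}\int\frac{f(E_t-td)}{f(E_t)}\,d\Gamma.$$
This quantity does not depend on the trajectory. Since $E_t$ has density $f$,
$$\mathbb E\Big[\mathbf 1\{E_t\in\mathcal A_t\}\frac{f(E_t-td)}{f(E_t)}\Big]=\mathbb P(E+td\in\mathcal A_t).$$
Lemma B.4(3) and $\bar h=o(t_1)$ now give $\mathbb E\int_{t_1}^\infty\bar U_t\,dt\le e^{-n^c}$. For the heavy-tailed range $t\ge1$, we use
$$e^{o(n)}\int_1^\infty\min(e^{-cn},t^{-\nu})\,dt\le e^{-c'n},$$
which holds because $\nu>1$.

With probability at least $1-\eta'-o(1)$, the following all hold: $\|h_{t_1}\|_\infty\le\bar h/2$, every $E_t$ with $t\ge t_1$ lies in $\mathcal A_t$, and $\int_{t_1}^\infty\bar U_t\,dt\le1/n$.

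On this event, Lemma B.4(2) gives $U_t\le\bar U_t$ as long as $\|h_t\|_\infty\le\bar h$. But (14) then gives $\|h_t\|_\infty\le\bar h/2+C/n<\bar h$. By continuity, the level $\bar h$ is never reached. Therefore
$$\hat X_t=z^\star+(E_t+h_t)/t\longrightarrow z^\star.$$
Since $\eta'$ is arbitrary, the success probability averaged over $v$ is $1-o(1)$. Some fixed $v$ does at least as well. ∎

## C PROOFS FOR SECTION 3.3

### C.1 A One-Dimensional Inequality

Let $\varphi$ be the standard Gaussian density and put $\mathsf n(x)=\min(x^2,|x|)$.

**Lemma C.1.** *Let $\lambda$ be a nonzero finite measure with compact support in $\mathbb R$. Let $\mathbb E_y$ denote expectation under the law proportional to $e^{yx}\lambda(dx)$. For a universal constant $C$,*
$$\int(\mathbb E_y\mathsf n)^2\varphi(y)\,dy\le C\int(\mathbb E_yx)^2\varphi(y)\,dy.$$

*Proof.* Put $b(y)=\mathbb E_yx$, so that $b'(y)=\operatorname{Var}_y(x)\ge0$. Write $\|b\|^2=\int b^2\varphi$ and $c_0=\int_1^\infty\varphi$.

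Suppose $\|b\|^2\ge c_0$. We have $(\mathbb E_y\mathsf n)^2\le\mathbb E_yx^2=b^2+b'$. Integration by parts gives
$$\int b'\varphi=\int yb\,\varphi\le\|b\|\le c_0^{-1/2}\|b\|^2,$$
which proves the claim.

Otherwise, monotonicity forces $b(-1)>-1$ and $b(1)<1$. For $y\ge0$, put $\bar b(y)=\int_0^1b(y-h)\,dh>-1$. Then $\mathbb E_ye^{-x}=e^{-\bar b(y)}$. The elementary inequality $\mathsf n(x)\le e\,(e^{-x}-1+x)$ gives
$$\mathbb E_y\mathsf n\le e\,\big(2|\bar b(y)|+|b(y)|\big).$$
For $y\ge0$ and $h\in[0,1]$, we have $\varphi(y)\le e^{1/2}\varphi(y-h)$. Hence $\int_0^\infty\bar b^2\varphi\le e^{1/2}\|b\|^2$. Reflection handles $y\le0$. ∎

### C.2 Proof of Theorem 3.3

Translate so that $x_0=0$. Put $\tilde\varepsilon=\varepsilon/(1-\varepsilon)$ and $\tilde Q=\tilde\varepsilon Q$. The posterior odds of the contamination are
$$U_s=\int L_s\,d\tilde Q,\qquad L_s(z)=\exp\big(\langle\theta_s,z\rangle-s|z|^2/2\big).$$
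Let $\mathbb W$ be the law under which $\theta$ is standard Brownian motion. Expectations in this subsection are under $\mathbb W$.

**Step 1. Change of measure.** Fix $u\in(0,1]$. We may assume $u>\tilde\varepsilon$, since otherwise the claimed bounds are trivial for the choices of $u$ below. Let $T=\inf\{s:U_s\ge u\}$. Since $U$ is a nonnegative $\mathbb W$-martingale, $\mathbb W(T<\infty)\le\tilde\varepsilon/u$.

Let $\mathbb P'$ be the law of the sampler with its drift switched off at $T$. It agrees with $\mathbb P$ on $\{T=\infty\}$. Girsanov's theorem gives
$$\mathrm{KL}(\mathbb W\|\mathbb P')=\tfrac12\,\mathbb E\int_0^T|D|^2ds.$$
For every event $A$, the Hellinger bound $(\sqrt{\mathbb P'(A)}-\sqrt{\mathbb W(A)})^2\le\mathrm{KL}(\mathbb W\|\mathbb P')$ holds. Take $A=\{T<\infty\}\cup\{\theta_s/s\not\to0\}$. With $d_i=\sqrt s\,D_i$, this gives
$$\mathbb P(\hat X_t\not\to0)\le\frac{2\tilde\varepsilon}u+\mathbb E\int_0^T\sum_id_i^2\,\frac{ds}s.\tag{15}$$

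**Step 2. A dimension-free energy bound.** Write $\tilde z=\sqrt s\,z$ and define
$$B_i=\int\tilde z_iL_s\,d\tilde Q,\qquad N_i=\int\mathsf n(\tilde z_i)L_s\,d\tilde Q.$$
Then $d\langle U\rangle_s=|B|^2ds/s$. Itô's formula for $\log(u+U_s)$ and the bound $U_s\ge0$ give
$$\mathbb E\int_0^\infty\frac{|B|^2}{(u+U_s)^2}\frac{ds}s\le2\log(1+\tilde\varepsilon/u)\le\frac{2\tilde\varepsilon}u.$$

The vector $y=\theta_s/\sqrt s$ is standard Gaussian. Fix all its coordinates except $y_i$. Apply Lemma C.1 to the sum of $u\delta_0$ and the image under $z\mapsto\tilde z_i$ of
$$\exp\Big(\sum_{l\ne i}y_l\tilde z_l-|\tilde z|^2/2\Big)\tilde Q(dz).$$
This yields $\mathbb E[N_i^2/(u+U_s)^2]\le C\,\mathbb E[B_i^2/(u+U_s)^2]$. Since $u+U_s\le2u$ before time $T$,
$$\mathbb E\int_0^T\sum_i(B_i^2+N_i^2)\,\frac{ds}s\le Cu\tilde\varepsilon.\tag{16}$$

**Step 3. Denoising objectives.** The first-order condition is $\psi(D_i)=\int\psi(z_i-D_i)L_s\,d\tilde Q$. By monotonicity,
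$$|\psi(D_i)|\le\Big|\int\psi(z_i)L_s\,d\tilde Q\Big|.\tag{17}$$
Put $A_i=\int|\tilde z_i|L_s\,d\tilde Q$. For $s<T$, we have
$$|d_i|\le u^{1/\alpha-1}A_i.$$
In part 1 this follows from Hölder's inequality, with $\alpha=p-1$. In part 2 it follows from concavity and $U_s\le1$, with $\alpha=1$.

Let $\vartheta=n^{-1/4}$. We have $|x|\le\mathsf n(x)/\vartheta$ whenever $|x|>\vartheta$. By the Cauchy–Schwarz inequality, for $s<T$,
$$A_i^2\le\frac{2N_i^2}{\vartheta^2}+2u\int\tilde z_i^2\,\mathbf 1\{|\tilde z_i|\le\vartheta\}L_s\,d\tilde Q.$$
Also $\mathbb EL_s=1$ and $\int_0^\infty\tilde z_i^2\mathbf 1\{|\tilde z_i|\le\vartheta\}\,ds/s\le\vartheta^2$. Together with (16), these facts give
$$\mathbb E\int_0^T\sum_id_i^2\,\frac{ds}s\le Cu^{2/\alpha-1}\tilde\varepsilon\,(\vartheta^{-2}+n\vartheta^2)\le C\sqrt n\,u^{2/\alpha-1}\tilde\varepsilon.$$
Taking $u=n^{-\alpha/4}$ in (15) proves parts 1 and 2.

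**Step 4. Adjacent-state objective.** Let $\Psi(x)=\mathbb E\psi(x+Z)$, with $Z$ standard Gaussian and $\psi(x)=\operatorname{sgn}(x)|x|^{p-1}$. The function $\Psi$ is smooth, odd, and strictly increasing. It is concave on $[0,\infty)$, because $\Psi'$ is the convolution of $\varphi$ with a symmetric unimodal measure. Consequently,
$$|\Psi(x)-\Psi'(0)x|\le C\,\mathsf n(x).$$
The first-order condition is $\Psi(d_i)=\int\Psi(\tilde z_i-d_i)L_s\,d\tilde Q$. As in (17), it implies $|\Psi(d_i)|\le|\int\Psi(\tilde z_i)L_s\,d\tilde Q|$. Take $u=1/2$ and $s<T$.

- If $|d_i|\le1$, then $\Psi(1)|d_i|\le|\Psi(d_i)|\le C(|B_i|+N_i)$.
- If $|d_i|>1$, concavity gives $|d_i|\le A_i\le U_s+N_i\le1/2+N_i$. Hence $|d_i|\le2N_i$.

Thus $d_i^2\le C(B_i^2+N_i^2)$. Combining (15) and (16) proves part 3. ∎

*Proof of Corollary 3.4.* The upper bounds follow from Theorem 3.1 with $r=1$. The lower bounds follow from parts 1 and 2 of Theorem 3.3 with $\mu=\delta_0$. The pseudo-Huber and log-cosh derivatives are concave on $[0,\infty)$. ∎

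## D DISCUSSION AND LIMITATIONS

**Population level and asymptotics.** We analyze exact minimizers and continuous-time samplers. We do not treat finite training sets for the contamination, network approximation, or discrete samplers, including the stochastic sampler of Anonymous (2027). The constants are not optimized, and we do not claim a practical attack at a particular image resolution.

**The contamination.** The law $Q$ is adversarial, and its samples leave the clean cube by a constant factor. A range filter would detect them. The theorem shows that a robust loss cannot replace such filtering, and it does not contradict improvements under benign corruption. Whether every clean law can be taken over by contamination inside its own range remains open.

**Other losses.** Theorem 3.1 concerns regular losses applied coordinatewise to the data residual. For $\ell_p^p$, homogeneity makes this equivalent to noise prediction. The theorem does not cover losses on the Euclidean norm of the residual, the piecewise-quadratic Huber loss, or thresholds that vary with the noise level.

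**Scope of the positive results.** We prove optimality of the exponent only for the Gaussian SDE. The dimension-free guarantee for adjacent-state training holds at a clean point mass. It shows that Theorem 3.1 cannot extend to that objective for this sampler, but it does not establish robustness for general clean data.
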